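# POINTWISE ASYMPTOTIC NORMALITY OF THE CROSS VALIDATORY WINDOW ESTIMATE OF A NON SMOOTH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the window estimate of $r(\cdot)=E(Y|X=\cdot)$, $X\in\mathbb R^d$, with a bandwidth $\hat h$ chosen by leave-one-out cross validation on a cube $A$. We assume that $Y$ is bounded, that neither $r$ nor the noise vanishes almost everywhere on $A$, and that the density of $X$ is bounded above and below near $A$. The integrated squared bias must exceed some power of the bandwidth and have no long plateau. We prove that, at every point of $A$ outside an explicit exceptional set, the estimate centred at the window mean admits the same normal approximation as if $\hat h$ were independent of the sample. Neither continuity nor a deterministic equivalent of $\hat h$ is required. Under a "polished tail" form of the bias condition, the exceptional set has Hausdorff dimension zero, and undersmoothing gives asymptotically exact confidence intervals for $r(x)$ at almost every noisy point. For $r(x)=|x|$ and a coarse geometric grid of bandwidths, normality holds at every $x\ne0$ and fails at $0$.

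**Key words and phrases:** Cross-validation, nonparametric regression, window estimate, asymptotic normality, inference after selection, anti-concentration.

**Classification:** 62G08, 62G20

---

## 1. Introduction

Consider a pair $(X,Y)$ with values in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, and fix versions of
$$r(x)=E(Y|X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y|X=x).$$
We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$. Let $S(x,h)$ be the closed ball of centre $x$ and radius $h$, and let $N(x,h)$ be the number of $X_i$ in it. The window estimate is
$$r_n(x;h)=N(x,h)^{-1}\sum_{i=1}^nY_i\,1\{X_i\in S(x,h)\},\tag{1.1}$$
with the value $0$ when the window is empty. Let $r_{n,i}$ be the same estimate computed without the $i$-th observation. Given a closed cube $A$ with nonempty interior, put
$$Q_n(h)=\sum_{i=1}^n\big(Y_i-r_{n,i}(X_i;h)\big)^2\,1_A(X_i).\tag{1.2}$$
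Let $\hat h$ be any measurable minimizer of this step function over a deterministic Borel set $\mathcal H_n\subset(0,\infty)$. The *cross validatory estimate* is
$$\hat r_n(x)=r_n(x;\hat h).\tag{1.3}$$

Users commonly attach to $\hat r_n(x)$ the normal error bar that would be correct for a bandwidth fixed in advance. Yet the observations near $x$ have served twice, first to select the window and then to fill it. We study when this double use is harmless.

## 2. Discussion and results

Collomb, Sarda and Vieu (1985) proved that $\hat r_n(x)\to r(x)$ in probability at every $x\in A$. They take $d=1$, a bounded $Y$, a twice differentiable regression and density, and $\mathcal H_n=[\zeta n^{-1/5},\lambda n^{-1/5}]$. Their proof rests on the property, due to Hall (1984), that
$$\hat h/h_n\xrightarrow{P}1\quad\text{for some deterministic sequence }h_n.\tag{2.1}$$

Härdle and Marron (1985) proved the optimality of cross validation for integrated losses. Einmahl and Mason (2005) obtained consistency and error bounds for any random bandwidth known to lie in a suitable range. Neither result gives a limit law.

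The limit laws known to us pass through (2.1), obtained from an expansion of the bias of a smooth regression; see Racine and Li (2004), Hall, Li and Racine (2007), and Li and Li (2010). Recent work on singular designs (Schafgans and Zinde-Walsh, 2026) and on manifolds (arXiv:2612.43616) also places the cross validatory bandwidth at the order dictated by two derivatives. Without (2.1), one can enlarge the critical value so as to cover all bandwidths at once (Armstrong and Kolesár, 2018). One can also split the sample, as Giné and Nickl (2010) do for densities. We show that, for a wide class of non smooth regressions, cross validation needs neither device, even when (2.1) is false.

For $y\in A$ let $p_h(y)=\mu(S(y,h))$. Let $m_h(y)$ and $s_h^2(y)$ be the mean and variance of $Y$ given $X\in S(y,h)$. Define
$$u_h=r-m_h,\qquad U_h=\sup_{0<t\le h}|u_t|,\qquad b(h)=\int_Au_h^2\,d\mu,\qquad \bar b(h)=\int_AU_h^2\,d\mu .$$
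We use the following conditions.

**(i)** $X$ has a density $f$, which lies between two positive constants on a neighbourhood of $A$.

**(ii)** $Y$ is bounded, $\int_A\sigma^2d\mu>0$ and $\int_Ar^2d\mu>0$.

**(iii)** For some $q$ we have $\bar b(t)\ge t^q$ for all small $t$. Moreover, there are $0<\alpha\le\beta<2\alpha$ and $h_0\in(0,\infty]$ such that, for every $\eta>0$,
$$\bar b(t)\le C_\eta\,t^{2\alpha-\eta}(h\wedge1)^{-2\beta}\,b(h)\qquad(0<t\le h\wedge1,\ h<h_0).\tag{2.2}$$

**(iv)** $\mathcal H_n\subset(0,h_0)$ for large $n$, and
$$\inf_{h\in\mathcal H_n}\{nb(h)+(h\wedge1)^{-d}\}=O(D_n^2),\qquad\text{where } D_n^2=\inf_{0<h\le1}\{n\bar b(h)+h^{-d}\}.$$

The last part of (ii) prevents empty windows from being perfect predictors. Condition (iii) holds if $\bar b(h)\le Ch^{2\alpha}$ and $b(h)\ge c(h\wedge1)^{2\beta}$ on $(0,h_0)$. However, (2.2) only compares two scales, so $r$ need not have a smoothness index. For $\alpha=\beta$ it is a version of the polished tail condition of Szabó, van der Vaart and van Zanten (2015). Since $\bar b$ is nondecreasing, (iv) holds for the whole interval $(0,h_0)$ and for any geometric grid in it that accumulates at $0$.

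The share of the squared bias located near $x$ is measured by
$$\theta(x)=\liminf_{h\to0}\ \frac1{\log h}\,\log\Big(\frac1{\bar b(h)}\int_{A\cap S(x,2h)}U_h^2\,d\mu\Big)\in[0,\infty].$$
To include undersmoothing, fix $\kappa\in[0,1)$ and put
$$\tilde h=\hat h\,(n\hat h^d)^{-\kappa/d},\qquad T_n(x)=\sqrt{N(x,\tilde h)}\,\big(r_n(x;\tilde h)-m_{\tilde h}(x)\big).\tag{2.3}$$
The choice $\kappa=0$ gives the estimate (1.3). Let $\hat s_n^2(x)$ be the empirical variance of the $Y_i$ with $X_i\in S(x,\tilde h)$.

**Theorem.** *Assume (i)–(iv) and put $\Delta=2(\beta-\alpha)(\alpha+d)/\alpha$. Let $x\in A$ satisfy $\theta(x)>\Delta$, and let $\xi$ be a standard normal variable independent of the sample. Then $\hat h\to0$ and $N(x,\tilde h)\to\infty$ in probability, and*
$$\sup_\varphi\Big|E\varphi\big(T_n(x),\log\hat h\big)-E\varphi\big(s_{\tilde h}(x)\,\xi,\log\hat h\big)\Big|\longrightarrow0,\tag{2.4}$$
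*where $\varphi$ ranges over the $1$-Lipschitz functions bounded by $1$. If also $\liminf_{h\to0}s_h(x)>0$, then*
$$T_n(x)/\hat s_n(x)\xrightarrow{\mathcal L}\mathcal N(0,1).\tag{2.5}$$
*The exceptional set $\{x\in A:\theta(x)\le\Delta\}$ has Hausdorff dimension at most $\Delta$, hence zero if $\alpha=\beta$. It is empty if $q<d-\Delta$.*

**Corollary.** *Assume (i)–(iv) with $\alpha=\beta$, and let $0<\kappa<1$. For almost every $x\in A$ with $\sigma^2(x)>0$, and every $z>0$,*
$$P\Big(|r_n(x;\tilde h)-r(x)|\le z\,\hat s_n(x)\,N(x,\tilde h)^{-1/2}\Big)\longrightarrow P(|\xi|\le z).$$
*This confidence interval has length $(D_n^2/n)^{(1-\kappa)/2}n^{o_P(1)}$.*

When $\bar b(h)=h^{2\alpha+o(1)}$, the length is $n^{-(1-\kappa)\alpha/(2\alpha+d)+o_P(1)}$, and it is attained without knowledge of $\alpha$.

**Remark on the smooth case.** Collomb, Sarda and Vieu suppose that the variance and bias constants $c_1,c_2$ in their formula (2.3) are positive. Under their hypotheses, $u_h/h^2$ converges uniformly on $A$ to $-r''/6-r'f'/(3f)$, which is not identically zero. Hence (i)–(iv) hold with $\alpha=\beta=2$ and a small $h_0$, and $\theta\ge1$ throughout $A$. Their theorem therefore follows from ours with $\kappa=0$.

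**Remark on rough regression functions.** Condition (iii) can be checked on $r$ alone, with no regularity of $f$. Put
$$\omega_B(h)^2=h^{-d}\int_B\int_{S(y,h)}(r(y)-r(z))^2\,dz\,dy .$$

**Proposition 1.** *Assume (i), with $Y$ bounded and $f$ bounded on $\mathbb R^d$. Let $0<\alpha<1$. Suppose that $\omega_A(h)$ and $\omega_{A'}(h)$ are both $h^{\alpha+o(1)}$ as $h\to0$, for some compact set $A'$ interior to $A$. Then $b(h)$ and $\bar b(h)$ are $h^{2\alpha+o(1)}$, and (iii) holds with $\beta=\alpha$ and $h_0=\infty$.*

This covers functions with jumps and nowhere differentiable functions, with $Q_n$ minimized over all $h>0$. Here $\theta\ge d-2\alpha$. So, under (ii), the conclusion (2.4) holds at *every* point of $A$ if $d\ge2$ or $\alpha<1/2$. For $d=1$ it also holds at every point where $r$ satisfies a Hölder condition of order greater than $\alpha-1/2$.

**Remark on the exceptional points.** The condition on $\theta(x)$ cannot be removed from the theorem, and its strict inequality cannot be made weak.

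**Proposition 2.** *Let $X$ be uniform on $[-\frac12,\frac12]$ and $A=[-\frac14,\frac14]$. Let $Y=|X|\pm\frac12$, with an independent fair sign. Take $\kappa=0$ and $\mathcal H_n=\{a^{-j}:j\ge1\}$, where $a$ is a sufficiently large constant. Then (i)–(iv) hold with $\Delta=0$, and (2.1) is false. The convergence (2.5) holds at every $x\in A\setminus\{0\}$. It fails at $x=0$, where $\theta(0)=0$.*

This example uses a grid, and we do not claim failure for a search over an interval. All our statements concern a fixed distribution. We do not know whether (2.5) holds almost everywhere when (2.2) is dropped.

**Remark on the method.** We replace (2.1) by $\hat h/h^\circ\to1$, where $h^\circ$ is *random* but does not use the observations near $x$. This requires a lower bound on the gap between the minimum of $Q_n$ and its values at distant bandwidths. For Gaussian processes, the absence of ties is classical (Kim and Pollard, 1990), and Belloni, Fang and Shen (2024) give quantitative versions. Our criterion is not Gaussian. We obtain the gap by resampling a small fraction of the responses, a perturbation familiar from the study of disordered systems (Chatterjee, 2014). The preliminary localization follows the scheme of Li (1987), and the last step is an argument in the manner of Anscombe (1952).

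## 3. Proofs

By scaling we take $|Y|\le1$. The letters $c,C$ denote positive constants, $n$ is large, and $D=D_n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $V\prec V'$ if, for every $\eta>0$, w.o.p. $|V|\le n^\eta V'$ simultaneously for all the bandwidths and indices considered.

### 3.1. Preliminary results

Besides the classical inequalities for independent variables, we use two published results.

*Relative deviations* (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a class of sets of VC dimension $v$, and the empirical measure $P_n$ of an i.i.d. sample. With probability at least $1-8(2n+1)^ve^{-z}$, every set $F$ of the class satisfies $|P_nF-PF|\le C(\sqrt{zPF/n}+z/n)$.

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013). Let $\varepsilon$ have independent centred coordinates bounded by $2$, and let $z\ge1$. Then $\langle\varepsilon,M\varepsilon\rangle$ differs from its mean by more than $z\|M\|_F$ with probability at most $2e^{-cz}$. Here $\|\cdot\|_F$ is the Frobenius norm.

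Fix a bounded function $\psi$. Apply the first result with $z=\log^2n$ to the sets $\{X\in S,\ \psi>s\}$, and integrate in $s$. Then w.o.p., for all balls $S$,
$$\Big|\sum_i\psi(X_i,Y_i)1_S(X_i)-nE[\psi(X,Y)1_S(X)]\Big|\le C\big(\sqrt{n\mu(S)}\log n+\log^2n\big).\tag{3.1}$$

Put $k_h=n(h\wedge1)^d$, so that $np_h\asymp k_h$ on $A$. Call $h$ *regular* if $k_h\ge\log^3n$. By (3.1), uniformly in $y\in A$ and regular $h$, we have $N(y,h)/(np_h(y))=1+O(k_h^{-1/2}\log n)$. Likewise, the window average of $\psi$ is within $O(k_h^{-1/2}\log n)$ of its population value.

Let $B\subset A$ be a deterministic Borel set, which may depend on $n$. Put $\varepsilon_i=Y_i-r(X_i)$, $\sigma_i^2=\sigma^2(X_i)$, $b_B(h)=\int_Bu_h^2d\mu$ and
$$Z_B(h)=\sum_i1_B(X_i)\big[(Y_i-r_{n,i}(X_i;h))^2-\varepsilon_i^2\big].$$
Thus $\hat h$ minimizes $Z=Z_A$.

Let $N_i=N(X_i,h)-1$. Define the matrix $W_h$ by $(W_h)_{ij}=1/N_i$ if $X_i\in B$, $j\ne i$ and $|X_i-X_j|\le h$, and by $0$ otherwise. Put
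$$\Pi=\operatorname{diag}(1_B(X_i)),\qquad g_h=(\Pi-W_h)(r(X_i))_{i\le n},\qquad M_h=W_h^TW_h-W_h-W_h^T.$$
Expanding the squares gives
$$Z_B(h)=|g_h|^2+2\langle(\Pi-W_h)^Tg_h,\varepsilon\rangle+\langle\varepsilon,M_h\varepsilon\rangle=R(h)+Z_1(h)+Z_2(h)+Z_3(h).\tag{3.2}$$
Here $Z_1$ is the linear term, and
$$R(h)=|g_h|^2+\sum_{i,j}(W_h)_{ij}^2\sigma_j^2,\qquad Z_2=\sum_i(M_h)_{ii}(\varepsilon_i^2-\sigma_i^2),\qquad Z_3=\sum_{i\ne j}(M_h)_{ij}\varepsilon_i\varepsilon_j .$$

The row sums of $W_h$ are at most $1$, and its column sums are at most $C$. To see the latter, partition $S(X_j,h)$ into $C$ sets of diameter at most $h$. If one of them contains $l$ points $X_i$ with $i\ne j$, each of these has $N_i\ge l$. Consequently $W_h$ has bounded operator norm, and $\|M_h\|_F\le C\|W_h\|_F$. Moreover, w.o.p., for regular $h$,
$$\max_{i,j}\big((W_h)_{ij}+|(M_h)_{ij}|\big)\le C/k_h,\qquad \max_i\sum_j(M_h)_{ij}^2\le C/k_h .\tag{3.3}$$

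**Lemma 1.** *For all $h>0$,*
$$|Z_1(h)|+|Z_2(h)|+|Z_3(h)|\prec|g_h|+\|W_h\|_F.\tag{3.4}$$
*For regular $h$, with $\nu_h=1+n\mu(B)/k_h$,*
$$\|W_h\|_F^2\prec\nu_h,\qquad |g_h|-\sqrt{nb_B(h)}\prec\sqrt{\nu_h},\tag{3.5}$$
$$Z_B(h)-nb_B(h)\prec\nu_h\big(1+\sqrt{nb_B(h)}\big).\tag{3.6}$$

*Proof.* Given the $X_i$, the matrix $W_h$ takes at most $n^2$ values. So (3.4) follows from the Hoeffding and Hanson–Wright inequalities and a union bound.

The number of $X_i$ in $B$ is $\prec1+n\mu(B)$. For these points, (3.1) gives $N_i\asymp k_h$ and $(g_h)_i-u_h(X_i)\prec k_h^{-1/2}$. For (3.5) it remains to show that
$$\Big(\sum_i1_B(X_i)u_h(X_i)^2\Big)^{1/2}-\sqrt{nb_B(h)}\prec1 .$$
For one value of $h$, or polynomially many, this is Bernstein's inequality. Divide the regular bandwidths into at most $n^2$ intervals $[t,t')$ such that $\int_A(p_{t'}-p_t)\,d\mu\le n^{-2}$, where $p_\infty=1$. This is possible because $X$ has a density. On such an interval,
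$$|u_h-u_t|\le e:=2(1-p_t/p_{t'}),\qquad \int_Ae^2d\mu\le C/n .$$
Bernstein's inequality gives $\sum_i1_A(X_i)e(X_i)^2\prec1$. The triangle inequality then extends the bound from $t$ to all of $[t,t')$.

Finally, (3.6) follows from (3.2), (3.4) and (3.5). ∎

By (ii) we may fix a compact set $G$, interior to $A$ and of positive measure, on which $\sigma^2\ge c$.

**Lemma 2.** *There are deterministic sets $\mathcal G_n\subset\mathcal H_n$ such that $P(\hat h\in\mathcal G_n)\to1$ and*
$$nb(h)+h^{-d}\le n^{o(1)}D^2\le n^{1-c}\qquad(h\in\mathcal G_n).\tag{3.7}$$
*The number $H=\sup\mathcal G_n$ satisfies*
$$H\le n^{-c},\qquad D^2\le n^{o(1)}H^{-d\beta/\alpha},\qquad n\bar b(H)\le n^{o(1)}H^{2\alpha-2\beta}D^2.\tag{3.8}$$

*Proof.* By (iii), $t^q\le\bar b(t)\le Ct^\alpha$ for small $t$. Hence $n^c\le D^2\le n^{1-c}$. Take $B=A$. We first show that w.o.p.
$$R(h)\ge cn/k_h\ \text{ for regular }h,\qquad R(h)\ge cn/\log^6n\ \text{ otherwise}.\tag{3.9}$$

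Let $h$ be regular. At least $cn$ points $X_j$ lie in $G$, and each has at least $ck_h$ neighbours $X_i\in A$ within distance $h$. Each such pair contributes at least $c/k_h^2$ to $R(h)$. This gives the first bound.

For the second, call a sample point isolated if no other lies within distance $n^{-1/d}$. Count the isolated points in $A\cap\{|r|\ge c\}$, and also the non-isolated points in $G$. By (i) and (ii), both counts have mean at least $cn$. Moving one observation changes each count by at most $C$. By the bounded differences inequality, both are at least $cn$ w.o.p. For $h\le n^{-1/d}$, the first count gives $|g_h|^2\ge cn$. For the other non-regular $h$, each point of the second count has a neighbour $X_i\in A$, and $N_i\le C\log^3n$. This proves (3.9).

From (3.5), (3.9) and $\|W_h\|_F^2\le n$ we get $\|W_h\|_F^2\prec R(h)$ for all $h$. Thus $Z-R\prec\sqrt R$ by (3.4). Since $\hat h$ minimizes $Z$, for each $\eta>0$ we have w.o.p.
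$$\sqrt{R(\hat h)}\le\inf_{h\in\mathcal H_n}\sqrt{R(h)}+n^\eta .$$
By (iv) and (3.5), $R(\hat h)\prec D^2$. So $\hat h$ is regular w.o.p., and (3.5) and (3.9) give $nb(\hat h)+(\hat h\wedge1)^{-d}\prec D^2$. We may therefore take
$$\mathcal G_n=\{h\in\mathcal H_n:\ nb(h)+(h\wedge1)^{-d}\le n^{\eta_n}D^2\},$$
where $\eta_n\to0$ slowly enough.

Define $\ell$ by $\ell^{-d}=D^2/2$. The definition of $D$ gives $n\bar b(\ell)\ge D^2/2$. For $h\in\mathcal G_n$ with $h\ge\ell$, (2.2) with $t=\ell$ yields $h\wedge1\le n^{o(1)}\ell^{\alpha/\beta}$. This bound is trivial for $h<\ell$. It proves (3.7) and the first two parts of (3.8). The last part follows from (2.2) with $t=h=H$ and the continuity of $b$. ∎

### 3.2. Separation of the minimum

By (3.2), $Z(h)-Z(h')=\Gamma_{h,h'}(\varepsilon)$, where $\Gamma_{h,h'}$ is a quadratic polynomial whose coefficients depend only on the $X_i$. Its quadratic part has matrix $M=M_h-M_{h'}$. In this subsection $\delta\in(0,1)$ is fixed, and the constants may depend on it.

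**Lemma 3.** *Let $t=t_n\in[0,\frac12]$ be deterministic. The following holds w.o.p., with constants independent of $t$. For all $h,h'\in\mathcal G_n$ with $h'\ge(1+\delta)h$, at least $cn$ indices $i$ satisfy*
$$X_i\in G,\qquad \big|\partial_i\Gamma_{h,h'}\big((1-t)\varepsilon\big)\big|\ge ck_h^{-1/2}.\tag{3.10}$$

*Proof.* By the theorems of Lebesgue and Egorov, there is a set $G_0\subset G$ of positive measure on which the proportion of $S(y,h)$ filled by $G$ tends to $1$ uniformly as $h\to0$. Fix a design that has at least $cn$ points in $G_0$ and satisfies (3.1) for $\psi=1$ and $\psi=1_G(X)$. Write $k=k_h$; by (3.7), $k\ge n^c$. We claim that
$$\sum_jM_{ij}^2\sigma_j^2\ge c/k\qquad\text{whenever }X_i\in G_0.\tag{3.11}$$

The claim rests on the jump of the window at its edge. Take a unit vector $v$ and a small constant $\tau<\delta/4$. Consider the two balls of radius $\tau h/2$ centred at $X_i+(1-\tau)hv$ and $X_i+(1+\tau)hv$. Both lie in $A\cap S(X_i,h')$. The first lies inside $S(X_i,h)$ and the second outside. Each contains at least $c\tau^dk$ sample points of $G$.

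Let $X_j$ lie in the first ball and $X_{j'}$ in the second, so that $|X_j-X_{j'}|\le3\tau h$. For $s\in\{h,h'\}$, the set $S(X_j,s)\triangle S(X_{j'},s)$ lies in an annulus of radii $s\pm3\tau h$. By (3.1) it contains at most $C\tau k_s$ sample points. Therefore
$$|(W_s^TW_s)_{ij}-(W_s^TW_s)_{ij'}|\le C\tau/k_s,\qquad |(W_{h'})_{ji}-(W_{h'})_{j'i}|\le C\tau/k_{h'} ,$$
and also $(W_{h'})_{ij}=(W_{h'})_{ij'}$. On the other hand,
$$(W_h)_{ij}+(W_h)_{ji}\ge c/k,\qquad (W_h)_{ij'}=(W_h)_{j'i}=0 .$$
These constants do not depend on $\tau$. For $\tau$ small we obtain $|M_{ij}-M_{ij'}|\ge c/k$ for every such pair $j,j'$. Hence $|M_{ij}|\ge c/(2k)$ for all the points of at least one of the two balls. This proves (3.11).

Given the design, the derivative in (3.10) equals a constant plus $2(1-t)\sum_jM_{ij}\varepsilon_j$. The summands are $O(1/k)$, and the variance is at least $c/k$. By the Berry–Esseen theorem, for a small enough $c$, each $i$ with $X_i\in G_0$ satisfies (3.10) with probability at least $1/2$.

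This event involves only the $\varepsilon_j$ with $|X_j-X_i|\le2H$. Group the $\varepsilon_j$ according to a partition of $\mathbb R^d$ into cubes of side $H$. At most $CH^{-d}$ groups matter, and each affects at most $CnH^d$ indices $i$. By the bounded differences inequality, at least $cn$ indices satisfy (3.10), except with probability $\exp(-cH^{-d})$. There are at most $n^4$ distinct pairs $(W_h,W_{h'})$, and $H\le n^{-c}$. A union bound completes the proof. ∎

Let $\check h$ be a measurable minimizer of $Z$ over $\mathcal G_n$, equal to $\hat h$ when $\hat h\in\mathcal G_n$. Call two bandwidths *distant* if the larger is at least $1+\delta$ times the smaller.

**Lemma 4.** *Let $\eta>0$ be small. With probability tending to $1$, every $h\in\mathcal G_n$ distant from $\check h$ satisfies*
$$Z(h)-Z(\check h)>n^{-2\eta}D^{-1}(h\wedge\check h)^{-d}.\tag{3.12}$$

*Proof.* For a power of two $\rho$, let $\Omega_\rho$ be the event that (3.12) fails for some distant $h\in\mathcal G_n$ with $\rho^2\le(h\wedge\check h)^{-d}<4\rho^2$. By (3.7), only $O(\log n)$ values of $\rho$ occur, and $1\le\rho\le n^{o(1)}D$. It suffices to prove that $P(\Omega_\rho)\le Cn^{-\eta/2}$.

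Define $t$ by
$$\sqrt t=n^{-\eta}\rho/D .$$
Then $t\to0$ and, for small $\eta$, $nt\to\infty$, uniformly in $\rho$. Independently for each $i$, with probability $t$, replace $Y_i$ by a new draw from its conditional law given $X_i$. Denote the resulting errors and criterion by $\varepsilon^*$ and $Z^*$. Let $E^*$ be the expectation given the original sample. The new sample has the same law as the old one, so
$$E\min_{\mathcal G_n}Z^*=E\,Z(\check h).\tag{3.13}$$

*Drift.* By (3.2),
$$E^*Z^*=R+(1-t)(Z_1+Z_2)+(1-t)^2Z_3 .$$
Lemma 1 and (3.7) then show that w.o.p.
$$\sup_{\mathcal G_n}|E^*Z^*-Z|\le n^{\eta/2}tD=n^{-\eta/2}\sqrt t\,\rho.\tag{3.14}$$
Let $\Omega'$ be the part of $\Omega_\rho$ on which (3.14) and the conclusion of Lemma 3 hold. On $\Omega'$, choose an $h$ as in the definition of $\Omega_\rho$. Only $W_h$ matters, so this is a choice among finitely many matrices. Put $\Gamma=\Gamma_{h,\check h}$. The failure of (3.12), together with (3.14), gives
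$$E^*\Gamma(\varepsilon^*)\le(4n^{-\eta}+2n^{-\eta/2})\sqrt t\,\rho.\tag{3.15}$$

*Fluctuation.* Write $\varepsilon^*=(1-t)\varepsilon+\zeta$. Given the sample, the $\zeta_i$ are independent, centred and bounded, with $E^*\zeta_i^2\le Ct$. Moreover $E^*\zeta_i^2\ge t\sigma_i^2\ge ct$ when $X_i\in G$. We have
$$\Gamma(\varepsilon^*)=\Gamma((1-t)\varepsilon)+\langle\gamma,\zeta\rangle+\langle\zeta,M\zeta\rangle,\qquad \gamma=\nabla\Gamma((1-t)\varepsilon).$$

Let $J$ be the set of indices supplied by Lemma 3. Then $|J|\ge cn$, and $|\gamma_i|\ge c\rho/\sqrt n$ on $J$. Since $nt\to\infty$, Chebyshev's inequality shows that $\sum_J\zeta_i^2\ge cnt$ with conditional probability at least $1/2$. The Marcinkiewicz–Zygmund inequality gives
$$E^*|\langle\gamma,\zeta\rangle|\ge cE^*\Big(\sum_i\gamma_i^2\zeta_i^2\Big)^{1/2}\ge c\sqrt t\,\rho .$$
By (3.3), the conditional variance of the quadratic term is at most
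$$Ct^2\|M\|_F^2+Ct\sum_iM_{ii}^2\le Ct\rho^2(t+\rho^2/n)=o(t\rho^2).$$
Hence $E^*|\Gamma(\varepsilon^*)-E^*\Gamma(\varepsilon^*)|\ge c\sqrt t\rho$. The negative part of a centred variable carries half of its absolute mean. With (3.15), we get on $\Omega'$
$$E^*\big(Z^*(\check h)-Z^*(h)\big)_+\ge c\sqrt t\,\rho.\tag{3.16}$$

*Comparison.* We have
$$\min_{\mathcal G_n}Z^*\le Z^*(\check h)-1_{\Omega'}\big(Z^*(\check h)-Z^*(h)\big)_+ .$$
Take expectations and use (3.13), (3.14) and (3.16). Since $|Z|$ and $|Z^*|$ are at most $Cn$, the event on which (3.14) fails contributes a negligible amount. We obtain
$$c\sqrt t\,\rho\,P(\Omega')\le2n^{-\eta/2}\sqrt t\,\rho .$$
As $P(\Omega_\rho\setminus\Omega')=O(n^{-K})$ for every $K$, the lemma follows. ∎

### 3.3. Proof of the theorem

Lemma 2 and (3.1) show that $\hat h\to0$ and $N(x,\tilde h)\to\infty$ in probability.

*Removal of the observations near $x$.* Let $B=A\cap S(x,2H)$ and $L=\int_BU_H^2\,d\mu$. Choose $\theta'$ with $\Delta<\theta'<\theta(x)$. Then $L\le H^{\theta'}\bar b(H)$, and (3.8) gives
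$$D^2H^{2d}(1+nL)\le n^{o(1)}\big(H^{d(2-\beta/\alpha)}+H^{\theta'-\Delta}\big).$$
Both exponents are positive. So, for a small $\eta>0$,
$$H^d(1+\sqrt{nL})\le n^{-4\eta}D^{-1}.\tag{3.17}$$

Let $\mathcal F$ be generated by the indicators $1\{X_i\in S(x,H)\}$ and by the observations with $X_i\notin S(x,H)$. For $h\le H$, the function
$$Z^\circ(h)=Z_{A\setminus B}(h)+nb_B(h)$$
is $\mathcal F$-measurable. On $\mathcal G_n$ we have $\nu_h\le C(H/h)^d$ and $b_B(h)\le L$. By (3.6) and (3.17), w.o.p.
$$|Z(h)-Z^\circ(h)|\le n^{-3\eta}D^{-1}h^{-d}\qquad(h\in\mathcal G_n).$$
The right side is at least $1$, again by (3.17).

Choose an $\mathcal F$-measurable $h^\circ\in\mathcal G_n$ with $Z^\circ(h^\circ)\le\inf_{\mathcal G_n}Z^\circ+1$. By right continuity, it can be taken in a fixed countable set. Then w.o.p.
$$Z(h^\circ)-Z(\check h)\le3n^{-3\eta}D^{-1}(h^\circ\wedge\check h)^{-d}.$$
Lemma 4 applies for every $\delta$, and $P(\check h=\hat h)\to1$. Therefore
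$$\hat h/h^\circ\xrightarrow{P}1.\tag{3.18}$$

*Proof of (2.4) and (2.5).* We omit the argument $x$. Put
$$h_1=h^\circ\big(n(h^\circ)^d\big)^{-\kappa/d},\qquad k=np_{h_1},\qquad \pi_n=N(x,H)/(np_H).$$
These variables are $\mathcal F$-measurable, with $h_1\le H$ and $k\ge n^c$. Both $\pi_n$ and $\tilde h/h_1$ tend to $1$ in probability. For $h\le H$ let
$$\Sigma(h)=\sum_i(Y_i-m_h)1\{X_i\in S(x,h)\}.$$

Given $\mathcal F$, the observations in $S(x,H)$ are i.i.d., with the law of $(X,Y)$ given $X\in S(x,H)$. Thus $\Sigma(h_1)/\sqrt k$ is a sum of independent centred variables bounded by $2/\sqrt k$, with total variance $\pi_ns_{h_1}^2$. By Lindeberg's theorem, the bounded Lipschitz distance between its conditional law and $\mathcal N(0,s_{h_1}^2)$ tends to $0$ in probability.

Let $I=[h_1/(1+\delta),(1+\delta)h_1]\cap(0,H]$. By (i), the functions $p_h/p_{h_1}$, $m_h$ and $s_h^2$ vary by at most $C\delta$ on $I$. Write $\Sigma(h)=\Sigma_Y(h)-m_h\Sigma_1(h)$, where $\Sigma_Y$ and $\Sigma_1$ are the window sums of $Y_i$ and of $1$, centred given $\mathcal F$.

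Symmetrize these sums, order the points by their distance from $x$, and apply Doob's inequality. The oscillation of each sum on $I$ then has conditional mean at most $C(\delta\pi_nk)^{1/2}$. Also $E(|\Sigma_1(h_1)|\,|\,\mathcal F)\le(\pi_nk)^{1/2}$. Hence, with $C$ independent of $\delta$,
$$E\Big(\sup_{h\in I}|\Sigma(h)-\Sigma(h_1)|\ \Big|\ \mathcal F\Big)\le C(\delta\pi_nk)^{1/2}.$$
Since $P(\tilde h\in I)\to1$ for every $\delta$, this bound and (3.1) yield
$$T_n=\Sigma(h_1)/\sqrt k+o_P(1),\qquad s_{\tilde h}=s_{h_1}+o_P(1),\qquad \hat s_n=s_{h_1}+o_P(1).$$
Together with (3.18) and the conditional normal approximation, these relations prove (2.4) and (2.5).

*The exceptional set.* The integral in the definition of $\theta$ is $O(h^d)$. So $\theta\ge d-q$, which proves the last assertion of the theorem.

Now fix $\eta>0$. Let $E_j$ be the set of $x\in A$ such that
$$\int_{A\cap S(x,2h)}U_h^2\,d\mu\ge h^{\Delta+\eta}\,\bar b(h)\quad\text{for some }h\in[2^{-j-1},2^{-j}].$$
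Every exceptional point lies in infinitely many $E_j$. The function $\bar b$ is continuous and nondecreasing, with $h^q\le\bar b(h)\le4$. So this range of $h$ splits into $O(j)$ closed intervals on each of which $\bar b$ varies by a factor at most $2$.

Consider one such interval, with right endpoint $h'$. For each corresponding $x$, the ball $S(x,2h')$ carries a fraction at least $c2^{-j(\Delta+\eta)}$ of the measure $1_AU_{h'}^2\,d\mu$. Taking maximal disjoint families of these balls, we cover $E_j$ by $Cj2^{j(\Delta+\eta)}$ balls of radius $2^{2-j}$. Hence $\limsup E_j$ has dimension at most $\Delta+\eta$. Let $\eta\to0$. ∎

### 3.4. Proof of the corollary

Almost every $x\in A$ satisfies
$$\theta(x)>0,\qquad s_h^2(x)\to\sigma^2(x),\qquad u_h(x)^2\le h^{-o(1)}\bar b(2h)\qquad(h\to0).$$
The first property comes from the theorem, and the second from Lebesgue's differentiation theorem. For the third, apply the Borel–Cantelli lemma along dyadic $h$ to the bound $\mu\{y\in A:U_h(y)^2>h^{-\eta}\bar b(h)\}\le h^\eta$.

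Since $\alpha=\beta$, Lemma 2 gives $h^{-d}=n^{o(1)}D^2$ on $\mathcal G_n$, and $n\bar b(H)\le n^{o(1)}D^2$. When $\hat h\in\mathcal G_n$ we also have $2\tilde h\le H$. So, with probability tending to $1$,
$$N(x,\tilde h)\,u_{\tilde h}(x)^2\le n^{o(1)}\tilde h^dD^2=n^{o(1)}(n\hat h^d)^{-\kappa}\le n^{-c}.$$
We may therefore replace $m_{\tilde h}(x)$ by $r(x)$ in (2.5). The length of the interval follows from $N(x,\tilde h)\asymp(n\hat h^d)^{1-\kappa}$. ∎

### 3.5. Proof of Proposition 1

Jensen's inequality and (i) give, for small $h$,
$$\bar b(h)\le C\sum_{j\ge0}\omega_A(2^{-j}h)^2\le h^{2\alpha-o(1)}.$$

For the lower bound we use an inequality of Caccioppoli type. Let $h\le l$ be small, and let $y_0$ be within distance $l$ of $A'$. Put $g=r-r(y_0)$. Let $\chi$ be a $(1/l)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $S(y_0,2l)$ and to $0$ outside $S(y_0,3l)$. By symmetry in $y$ and $z$,
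$$2\int\chi^2g\,u_hp_h\,d\mu=\iint_{|y-z|\le h}\Big[\big((\chi g)(y)-(\chi g)(z)\big)^2-g(y)g(z)\big(\chi(y)-\chi(z)\big)^2\Big]d\mu(y)\,d\mu(z).$$
It follows that
$$h^{-d}\int_{S(y_0,l)}\int_{S(y,h)}(r(y)-r(z))^2\,dz\,dy\le C\int_{S(y_0,4l)}\big(|gu_h|+(h/l)^2g^2\big)\,dy .$$
Integrate in $y_0$, divide by $l^d$, and use the Cauchy–Schwarz inequality:
$$\omega_{A'}(h)^2\le C\omega_A(4l)\sqrt{b(h)}+C(h/l)^2\omega_A(4l)^2 .$$
Take $l=h^{1-\eta}$. Since $\alpha<1$, the last term is negligible against the left side. Hence $\sqrt{b(h)}\ge h^{\alpha+\alpha\eta+o(1)}$. As $\eta$ is arbitrary, $b(h)=h^{2\alpha+o(1)}$.

Finally, $b$ is continuous on $(0,\infty]$ if we put $m_\infty=EY$. Because $f$ is bounded, each $m_h$ is Lipschitz on $A$. So $b(h)=0$ would force $\omega_{A'}(t)=O(t)$, which is excluded. Thus $b$ is bounded below outside any neighbourhood of $0$, and (iii) holds with $h_0=\infty$. ∎

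### 3.6. Proof of Proposition 2

For $h<h_0=1/4$ and $y\in A$,
$$u_h(y)=-(h-|y|)_+^2/(2h),\qquad b(h)=\bar b(h)=h^3/10 .$$
Thus (i)–(iv) hold with $\alpha=\beta=3/2$. Also $\theta(0)=0$, and $\theta=\infty$ elsewhere. The theorem gives (2.5) at every $x\ne0$.

Extend $u_h$ to $\mathbb R$ by the same formula. Let $K_h$ denote averaging over $[y-h,y+h]$, and put $w_h=u_h-K_hu_h$. Then $w_h(y)=hw_1(y/h)$, and $w_h$ vanishes outside $[-2h,2h]$.

Consider grid points $h=n^{-1/4+o(1)}$; by Lemma 2 these include all of $\mathcal G_n$. Since $r$ varies by $O(h)$ in a window, Bernstein's inequality and (3.1) give
$$(g_h)_i-u_h(X_i)\prec h(nh)^{-1/2},\qquad \big((\Pi-W_h)^Tg_h\big)_i-w_h(X_i)\prec h(nh)^{-1/2}.$$
They also give $N_i/(2nh)-1\prec(nh)^{-1/2}$ for $X_i\in A$, and $\sum_iu_h(X_i)^2-nb(h)\prec1$. Put $F(h)=nh^3/10+1/(16h)$. We obtain
$$R(h)-F(h)\prec1,\qquad Z_1(h)-2\sum_iw_h(X_i)\varepsilon_i\prec1,\qquad Z(h)-F(h)\prec n^{1/8}.\tag{3.19}$$
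Moreover $Z_2=0$, because $\varepsilon_i^2=1/4$.

Let $h_2=a^{-j}$ and $h_1=h_2/a$. Take for $n=n_j$ the integer nearest to the solution of $F(h_1)=F(h_2)$. Then $nh_2^4$ tends to a positive constant, and $F(h_1)-F(h_2)\to0$. By scaling and strict convexity, $F$ is larger by at least $cn^{1/4}$ at every other grid point. Hence $P(\hat h\in\{h_1,h_2\})\to1$.

By (3.3), $Z_3(h_2)-Z_3(h_1)$ has conditional variance $O(1/h_2)$ given the design. The sum of its terms that involve an index with $|X_i|\le2h_2$ has conditional variance $O(1)$. So (3.19) gives
$$\sqrt{h_2}\,\big(Z(h_2)-Z(h_1)\big)=\Lambda_n+V_n+o_P(1),\qquad \Lambda_n=2\sqrt{h_2}\sum_i(w_{h_2}-w_{h_1})(X_i)\,\varepsilon_i .$$
Here $V_n=O_P(1)$, and $V_n$ depends only on the design and on the errors with $|X_i|>2h_2$.

For $l=1,2$, the studentized statistic at $x=0$ with bandwidth $h_l$ equals $\tau_{l,n}+o_P(1)$, where
$$\tau_{l,n}=(nh_l/2)^{-1/2}\sum_i\varepsilon_i1\{|X_i|\le h_l\}.$$
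Apply Lindeberg's theorem given the design and the errors with $|X_i|>2h_2$. Along a subsequence, $(\tau_{1,n},\tau_{2,n},\Lambda_n,V_n)$ converges in law to $(\tau_1,\tau_2,\Lambda,V)$. The first three coordinates form a centred Gaussian vector independent of $V$, and $\operatorname{Var}\Lambda>0$.

Along this subsequence, both $h_1$ and $h_2$ are selected with positive limiting probability. So (2.1) is false. Moreover, $T_n(0)/\hat s_n(0)$ converges in law to
$$\tau=\tau_11\{\Lambda+V>0\}+\tau_21\{\Lambda+V<0\}.$$
If $\phi$ is the density of $\Lambda$, then
$$E\tau=\operatorname{Cov}(\tau_1-\tau_2,\Lambda)\,E\phi(V).$$
The covariance is a positive multiple of
$$\sqrt a\int_{-1/a}^{1/a}(w_1-w_{1/a})-\int_{-1}^1(w_1-w_{1/a})=-\int_{-1}^1w_1+O(a^{-1/2}).$$
Sums of one, two and three independent uniform variables on $[-1,1]$ have absolute means $\frac12$, $\frac23$ and $\frac{13}{16}$. Therefore
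$$\int_{-1}^1w_1=2\,(K_1-2K_1^2+K_1^3)\,r(0)=2\Big(\frac12-\frac43+\frac{13}{16}\Big)=-\frac1{24}.$$
For large $a$ we get $E\tau\ne0$, and (2.5) fails at $0$. ∎
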